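# Recursive Sparse Reconstruction with Genie-Aided Kalman Filter Accuracy for Every Sequence of Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $m$-length sparse vectors, with an unknown changing support and Gauss–Markov nonzero values, is measured in Gaussian noise of variance $\sigma^2$. We give a recursive polynomial-time filter whose cumulative mean squared error, in the measurement domain, is at most $1+\epsilon$ times that of the Kalman filter that is told the support, plus $\sigma^2m^{o(1)}$ per support change and a negligible term. The measurement matrices are arbitrary and may change at every frame. The supports are arbitrary, and the signal-to-noise ratio may be any polynomial in $m$. The filter solves regularized modified-BPDN programs whose weights are learned over time. In the noise-free case it recovers most frames of a slowly changing $s$-sparse sequence exactly, provided that every $(1+\epsilon)s+1$ columns have an inverse-polynomial smallest singular value.

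**Index Terms:** compressive sensing, recursive sparse reconstruction, modified-BPDN, Kalman filter, oracle inequality

## I. Introduction

We consider the causal reconstruction of sparse vectors $x_t\in\mathbb R^m$, with unknown supports $N_t$, from
$$y_t=A_tx_t+w_t,\qquad t=1,2,\dots$$
Lu and Vaswani [1] introduced regularized modified-BPDN (reg-mod-BPDN) for this task. It places an $\ell_2$ penalty on the part of the signal that is believed known and an $\ell_1$ penalty on the rest. They obtained single-frame error bounds that are computable and need no sufficient conditions, and asked whether such results extend to stability over time.

Behind this question is an older one [2]. If the supports were known, the Kalman filter would be optimal. Can an efficient filter do as well without them when they change slowly? The existing guarantees need matrices that are well conditioned on sparse vectors. We show that no such condition is needed.

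1. Theorem 1 bounds the error of a reweighted form of dynamic reg-mod-BPDN by $1+\epsilon$ times that of the genie-aided Kalman filter, plus a subpolynomial cost for each support change. It holds for every sequence of matrices and supports.
2. Theorem 2 gives exact noise-free recovery of most frames under little more than linear independence of $(1+\epsilon)s$ columns. Even the genie needs the $s$ support columns to be independent.

### A. Notations and Problem Definition

A prime denotes transposition and $\|\cdot\|$ is the $\ell_2$ norm. The matrices $A_t$ are $n\times m$ with $n\le m$, and their columns $(A_t)_j$ have norm at most one. This is only a normalization. The sequences $(A_t)$ and $(N_t)$ are deterministic and otherwise arbitrary. With $N_0=\emptyset$, the number of support changes up to time $t_{\max}$ is
$$K=\sum_{t=1}^{t_{\max}}\big(|N_t\setminus N_{t-1}|+|N_{t-1}\setminus N_t|\big).$$

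An index that enters the support receives an independent $\mathcal N(0,\sigma_x^2)$ value. While it stays, it evolves as
$$(x_t)_j=\rho\,(x_{t-1})_j+\mathcal N\big(0,(1-\rho^2)\sigma_x^2\big),\qquad 0\le\rho<1,$$
with independent innovations. The noise vectors $w_t\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the signal. The filter knows $\sigma,\sigma_x,\rho$, and it sees $(A_t,y_t)$ at time $t$. We write $\nu=\sigma_x^2/\sigma^2$.

The genie-aided Kalman filter knows the supports and outputs $x_t^*=\mathbb E[x_t\mid y_1,\dots,y_t]$. Its error is
$$\mathrm{mse}_t^*=\mathbb E\|A_t(x_t^*-x_t)\|^2 .$$
No causal estimator has a smaller error.

### B. Related Work

Stability results are known for KF-CS [2], LS-CS [3], modified-CS [4] and dynamic soft thresholding [6]; see the review [5]. They use restricted isometry conditions of order at least the support size $s$. For example, the result of [4] asks for $\delta_{s+6s_a}(A_t)\le0.207$, where $s_a$ bounds the support change per frame. The condition-free bound of [1] pays the full magnitude of every missed entry outside a subset with positive exact recovery coefficient, so it can be as large as the signal. Ziniel and Schniter [7] used essentially our model for the values and observed performance close to the genie's in simulations.

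For a single frame with a worst-case matrix and worst-case values, finding an accurate sparse estimate is hard under standard complexity assumptions [8]–[10]. The closest positive result for arbitrary matrices is that of Chandrasekaran, Meka and Stavropoulos [11]. They allow arbitrary values but need a uniformly random support, and their bound grows polynomially with both the sparsity and the signal-to-noise ratio. Subspace methods [13] work under rank conditions, but use one fixed matrix and about $s$ frames with a common support.

We borrow several ideas.

- Enlarging an unpenalized set in order to precondition the remaining columns appears in [11], [12].
- Our score modifies the likelihood gradient of sparse Bayesian learning [14]. Its connection with covariance matching is used in [15].
- The Jacobian of BPDN is from [16], and Gaussian integration by parts is Stein's identity [17].
- Lemma 4 is in the spirit of the isolation arguments of smoothed analysis [18].
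- The weight update is the Prod rule [19], with a floor as in [20] and interleaved copies as in [21].

### C. Some Related Approaches

This subsection is informal. Solving each frame separately pays for locating all $s$ entries at every frame. Averaging Kalman filters over all support sequences pays only for the changes, but takes exponential time. Learning the variances by gradient steps is efficient, but one missed entry can produce a gradient that is polynomially large in $\nu$, and the cost per change grows accordingly.

Our filter combines a gradient learner with $\ell_1$ steps. The $\ell_1$ steps remove the few missed entries within the current frame and keep the gradients small.

### D. Paper Organization

Section II describes the filter. Section III states the error bound and outlines its proof. Section IV treats exact recovery and Section V concludes. The proofs are in the Appendix.

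## II. Reweighted Reg-mod-BPDN

Rescale so that $\sigma=1$, and fix $\epsilon\in(0,1)$. Let $C_0,C_1,C_2$ be sufficiently large absolute constants, chosen in this order. Put
$$\Omega=\Big(\frac{C_2m(1+\nu)}{\epsilon(1-\rho)}\Big)^4,\quad L=\log\Omega,\quad W=\Big\lceil\frac{C_1L}{1-\rho}\Big\rceil,\quad \delta=\frac{\epsilon(1-\rho)}{36W},$$
$$J=\lceil L^{2/3}\rceil,\quad Q=\lceil L^{1/3}\rceil,\quad \Lambda=e^{L^{1/3}},\quad F=2e^{L^{2/3}},\quad \ell=\sqrt{800L},$$
$$\tau=\delta^{-1/2}e^{C_0L^{2/3}\log L},\quad \tau_i=\tau\Lambda^{J-i},\quad \theta=\tau^4,\quad G=\tau^{10}.$$
Then $mW^3$, $\nu W$ and $1/\delta$ are at most $\Omega$. Also $\tau^2\le\Omega^3$, $\Lambda^J\ge\Omega$ and $F^Q>\Omega$.

**The window model.** At time $t$, stack the last $W$ measurement vectors into $\mathbf y\in\mathbb R^{nW}$. Frames before time 1 have zero matrices, empty supports and simulated noise.

For each time interval $\mathcal I$ in the window, let $R_{\mathcal I}$ be a Cholesky factor of $(\nu\rho^{|u-u'|})_{u,u'\in\mathcal I}$. For each triple $p=(j,\mathcal I,k)$ with $k\in\mathcal I$, define a column $a_p\in\mathbb R^{nW}$. Its block at time $u\in\mathcal I$ is $R_{\mathcal I}(u,k)(A_u)_j$, and its other blocks vanish. There are $\bar m\le\Omega$ columns, each with $\|a_p\|^2\le\Omega$.

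Let $\mathcal S$ consist of the triples for which $\mathcal I$ is a maximal interval of the window during which $j$ is in the support. Then
$$\mathbf y=\sum_{p\in\mathcal S}\zeta_pa_p+\mathbf w,\tag{1}$$
where the $\zeta_p$ and the entries of $\mathbf w$ are independent standard Gaussians. Call $p$ *full* if $\mathcal I$ is the whole window.

**The program.** Given weights $q_p,c_p\in[0,1]$, put
$$\Sigma=I+\sum_pc_pq_pa_pa_p',\qquad \tilde a_p=\Sigma^{-1/2}a_p,\qquad \tilde y=\Sigma^{-1/2}\mathbf y .$$
For a set $T$, let $P_T$ be the projector onto $\operatorname{span}(T):=\operatorname{span}\{\tilde a_p:p\in T\}$. Let $M_T=I-P_T$ and $d_p(T)=\|M_T\tilde a_p\|$. For an input $z$ we solve
$$\min_{\mu,b}\ \ \gamma\sum_{p\notin T}d_p(T)|b_p|+\frac12\Big\|\Sigma^{1/2}z-\sum_p(\mu_p+b_p)a_p\Big\|^2+\frac12\sum_p\frac{\mu_p^2}{c_pq_p},\tag{2}$$
with $\mu_p=0$ if $q_p=0$. This is reg-mod-BPDN with soft support knowledge $q$. Eliminating $\mu$ turns the last two terms into $\frac12\|z-\sum_pb_p\tilde a_p\|^2$. The residual $\pi=z-\sum_pb_p\tilde a_p$ at the optimum is unique. Its *tight set* is
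$$E=\{p:|\tilde a_p'\pi|=\gamma d_p(T)\}\supseteq T .$$

**Algorithm 1 (one window).** The inputs are $\mathbf y$ and $q$.

1. Start from $c_p=1$ for all $p$. While some $p$ has $c_p\|\tilde a_p\|^2>\theta$, halve $c_p$ and recompute $\Sigma$.
2. Set $T=\emptyset$ and $B=0$, and give every column level $0$. For $i=1,\dots,J$ do the following.
   - **(a) Add extras.** Record $d_p^0=d_p(T)$. Call $p$ *live* while $d_p(T)>d_p^0/\Lambda$, and put $u_p=M_T\tilde a_p/d_p(T)$. While $B>0$ and some live $p$, of level $l$ say, satisfies
   $$\sum_{p'\text{ live, of level }l}\langle u_p,u_{p'}\rangle^2\ \ge\ \frac{\bar mF^{-l}}{4BF^2J^2},$$
   add $p$ to $T$. Call the resulting set $T_i$.
   - **(b) Solve.** Draw a fresh $g_i\sim\mathcal N(0,I)$. Solve (2) with input $z_i=\tilde y+\tau_ig_i$, set $T_i$ and $\gamma=2\ell\tau_i$. This gives $\pi_i$ and $E_i$. Let $D_i=\operatorname{tr}(P_{E_i}-P_{T_i})$.
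   - **(c) Update.** If $D_i>B$, set $B=FD_i$; this is an *overflow*. Otherwise raise by one the level of each live $p$ with $d_p(E_i)^2\le d_p(T_i)^2/2$. In either case, add $D_i$ elements of $E_i$ to $T$ so that $\operatorname{span}(T)=\operatorname{span}(E_i)$.
3. Let $T_+$ be the final set, $M=M_{T_J}$ and $P=I-M$. Output
$$r=\pi_J-\tau Mg_J,\qquad \hat{\mathbf w}=\Sigma^{-1/2}r,\qquad \psi_p=c_p\big[(\tilde a_p'r)^2-\|M\tilde a_p\|^2+\|P\tilde a_p\|^2\big].$$

In step 1, $\Sigma$ only decreases and stays above $I$. The step therefore ends after $O(\bar mL)$ halvings, with
$$c_p\|\tilde a_p\|^2\le\theta\ \text{ for all }p,\qquad c_p\|\tilde a_p\|^2\ge\theta/2\ \text{ if }c_p<1.\tag{3}$$

### A. Limitations and Assumptions

Our results concern the filter described here, not the unweighted recursion of [1]. Theorem 1 controls cumulative error in the measurement domain. A signal-domain comparison with the genie is impossible for arbitrary matrices, since two columns may be equal.

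The values are Gaussian with known parameters. The cost per change is polynomial in $1/(1-\rho)$, so a pure random walk is not covered. The constants are large, and we make no claim of practical efficiency. Running time counts real arithmetic operations, Gaussian draws and solutions of convex quadratic programs.

### B. The Dynamic Algorithm

Let $\eta=1/(2WG)$ and $q_{\min}=\eta\Omega^{-3}$.

**Algorithm 2.** Set $q_j^{(t)}=q_{\min}$ for all $j$ and all $t\le2W$. At each time $t$:

1. Run Algorithm 1 with $q_p=q_j^{(t)}$ for the full columns of index $j$, and $q_p=0$ for all other columns.
2. Output a minimizer $\hat x_t$ of $\|y_t-\hat w_t-A_tx\|$, where $\hat w_t$ is the last block of $\hat{\mathbf w}$.
3. Let $\Psi_j$ be the sum of $\psi_p$ over the $W$ full columns of index $j$. Set $q_j^{(t+2W)}$ to $q_j^{(t)}(1+\eta\Psi_j)$, clipped to $[q_{\min},1]$.

The filter stores $W$ frames and $2W$ weight vectors. Each frame needs $J$ programs of the form (2) and $\mathrm{poly}(m,W)$ further operations. The filter does not need to know $s$, $K$ or $t_{\max}$.

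## III. Bounding the Reconstruction Error

### A. Definitions

Consider (1) with $q$ fixed, so that $c$ and $\Sigma$ are deterministic. The *misses* are $\Delta=\{p\in\mathcal S:c_p<1\}$. Split the whitened data as
$$\tilde y=h+\bar y,\qquad h=\sum_{p\in\Delta}\zeta_p\tilde a_p .$$
Then $\bar y\sim\mathcal N(0,H)$ is independent of $\zeta_\Delta$, where
$$H=\Sigma^{-1}+S,\qquad S=\sum_{p\in\mathcal S\setminus\Delta}\tilde a_p\tilde a_p'.$$
Define
$$v=H^{-1}\bar y,\qquad X=\mathbb E\,(r-v)'H(r-v),\qquad \mathcal E=\Omega^{-10}+\sum_{p\in\mathcal S}c_p\|\tilde a_p\|^2,$$
and $\mathcal L=X/4+\delta\mathcal E$. Let $\mathrm{df}=\mathbb E\|\mathbf w-\mathbb E[\mathbf w\mid\mathbf y]\|^2$ be the genie's error on the window.

Since $\mathbb E[\mathbf w\mid\mathbf y,\zeta_\Delta]=\Sigma^{-1/2}v$ and $\Sigma^{-1}\preceq H$, we have
$$\mathbb E\big\|\hat{\mathbf w}-\mathbb E[\mathbf w\mid\mathbf y,\zeta_\Delta]\big\|^2\le X\le4\mathcal L.\tag{4}$$
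The error of this better-informed conditional mean is $\operatorname{tr}(SH^{-1})$, so $\operatorname{tr}(SH^{-1})\le\mathrm{df}$.

### B. Reconstruction Error Bound

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\Gamma=\exp(CL^{2/3}\log L)$. For every sequence of matrices, every sequence of supports and every $t_{\max}$, Algorithm 2 satisfies*
$$\sum_{t=1}^{t_{\max}}\mathbb E\|A_t(\hat x_t-x_t)\|^2\ \le\ (1+\epsilon)\sum_{t=1}^{t_{\max}}\mathrm{mse}^*_t+\frac{\sigma^2\,\Gamma K}{\epsilon^5(1-\rho)^{12}}+\frac{\sigma^2t_{\max}}{\Omega}.$$

**Corollary 1 (stability without sufficient conditions).** *Let $\nu\le m^{O(1)}$ and $1/(1-\rho)\le m^{o(1)}$. Suppose that at most $k\ge1$ indices enter or leave the support per frame after the first. With $\epsilon=1/\log m$, the long-run average error is at most $1+o(1)$ times the genie's, plus $\sigma^2k\,m^{o(1)}$.*

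For example, if the support columns are independent and the noise is weak, then $\mathrm{mse}_t^*\approx\sigma^2s$. The ratio of the two errors then tends to one whenever $k\le s/m^{c}$, for any fixed $c>0$.

**Remark 1.** For a single frame, the bound charges the factor $\Gamma$ to every entry. The point of Theorem 1 is that an entry is charged only when it enters or leaves, while the leading constant is $1+\epsilon$. There is no conflict with [8]–[10], which concern worst-case values and sparse outputs.

The theorem rests on the following statement about one window.

**Proposition 1.** *For every fixed $q\in[0,1]^{\bar m}$ and every $\mathcal S$,*
$$\mathcal L\le\mathbb E\Big[\sum_{p\in\mathcal S}\Big(\psi_p-\frac{\psi_p^2}{G}\Big)-\sum_pq_p\psi_p\Big]+9\delta\,\mathrm{df}+\Omega^{-10}.\tag{5}$$
*Moreover $\mathbb E|T_+|\le\delta\mathcal E$, and $H$ has at most $8X$ eigenvalues in $[0,\frac12]$.*

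### C. Proof Outline

1. As a true coefficient $\zeta_p$ varies, the correlation $\tilde a_p'\pi$ stays bounded and has derivative $d_p(E)^2$. So $\tilde a_p$ is close to $\operatorname{span}(E)$ for most values of $\zeta_p$ (Lemma 1).
2. Repeating this uses up the randomness of $\zeta_p$. The added noise limits what one round reveals, and the extras limit the number of costly rounds (Lemmas 3 and 4).
3. As a result, the misses are absorbed by a small set $T_+$ (Lemma 5).
4. An exact identity, (8) below, relates the remaining excess error to the correlation of $\psi$ with $\mathbf 1_{\mathcal S}-q$. This gives Proposition 1.
5. The bracket in (5) is paid for by a decrease in the relative entropy between the support and $q$. Up to negligible terms, only a support change can replenish that entropy.

## IV. Exact Recovery without Restricted Isometry

Suppose that $w_t=0$. Add weak Gaussian noise to the data and run Algorithm 2. The last diagonal block of $\Sigma$ has the form $I+\sum_j\lambda_j(A_t)_j(A_t)_j'$, with known $\lambda_j\ge0$. Let $\hat N_t$ consist of the indices $j$ that have $\lambda_j>\alpha^{-2}$ or occur in a triple of $T_+$. Output the least squares fit of the noise-free $y_t$ on $\hat N_t$.

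**Theorem 2.** *Let $|N_t|\le s$. Suppose that every set of at most $(1+\epsilon)s+1$ columns of every $A_t$ has smallest singular value at least $\alpha$. With the parameters given in Appendix C,*
$$\frac1{t_{\max}}\sum_{t=1}^{t_{\max}}\mathbb P(\hat x_t\ne x_t)\le\epsilon+\frac{\Gamma}{\epsilon^{11}(1-\rho)^{12}}\cdot\frac{K}{s\,t_{\max}},$$
*where $\Gamma=\exp(CL^{2/3}\log L)$ and now $L=O\big(\log\frac{2m}{\alpha\epsilon(1-\rho)}\big)$.*

Here $\alpha$ may be any inverse polynomial in $m$, so the restricted isometry constants may be arbitrarily close to one on that scale. No initial support estimate is needed, and neither are extra measurements at the first frame.

## V. Conclusions and Future Work

Slow support change makes support knowledge asymptotically free for a polynomial-time filter, whatever the measurement matrices are. Two questions remain. The first is whether $\Gamma$ can be reduced to a power of $\log m$. The second is whether the dependence on $1/(1-\rho)$ can be removed.

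## Appendix

We write $a\lesssim b$ if $a\le e^{CL^{2/3}\log L}\,b$ for an absolute $C$ that does not depend on $C_0$. Thus $\ell$, $J$, $F$, $\Lambda^{Q}$ and $(2+4\ell)^J$ are all $\lesssim1$. We choose $C_0$ so that $\tau\sqrt\delta$ exceeds a hundred times each of the finitely many implied factors below.

Let $\iota=\Omega^{-90}$. By (3) and the definition of $\mathcal E$,
$$|\Delta|+\iota\le3\mathcal E/\tau^4.\tag{6}$$

We use Stein's identity in this form: if $g\sim\mathcal N(\mu,V)$ with $V\succ0$ and $\phi$ is Lipschitz, then $\mathbb E\,\phi(g)'V^{-1}(g-\mu)=\mathbb E\operatorname{div}\phi(g)$.

### A. Proof of Proposition 1

Let $\mathcal K_T=\{u:|\tilde a_p'u|\le d_p(T)\text{ for all }p\}$. This set lies in the range of $M_T$. The following five lemmas are proved in Appendix D.

**Lemma 1.** *Fix $T$ and $\gamma>0$ in (2), and put $\varphi(z)=M_Tz-\pi(z)$.*

- *(a) $\pi(z)$ is the projection of $M_Tz$ onto $\gamma\mathcal K_T$, and $\varphi(z)\in\operatorname{span}(E(z))$. In particular, $\varphi'(\pi-u)\ge0$ for all $u\in\gamma\mathcal K_T$.*
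- *(b) $\operatorname{div}\varphi=\operatorname{tr}(P_E-P_T)$ almost everywhere.*
- *(c) $\int_{\mathbb R}d_p(E(z+x\tilde a_p))^2\,dx\le2\gamma d_p(T)$ for all $z$ and $p$.*
- *(d) If $z=h+\xi$, then $\|\varphi-M_Th\|^2\le4\gamma\sum_{p\in\Delta}|\zeta_p|d_p(T)+\operatorname{dist}(M_T\xi,\gamma\mathcal K_T)^2$.*

**Lemma 2.** *Let $g$ be centered Gaussian with covariance at most $I$, and let $T$ be a random set that may depend on $g$. Both $\mathbb E\|P_Tg\|^2$ and $\mathbb E\operatorname{dist}(M_Tg,\ell\mathcal K_T)^2$ are at most $\ell^2\mathbb E|T|+\iota$. If $T$ is independent of $g$, the second is at most $\iota$.*

Say that a column is *charged* in a round if the round overflows or the column's level is raised.

**Lemma 3.** *For any data, $|T_+|\lesssim\sum_iD_i$, and each column is charged at most $2Q$ times.*

**Lemma 4.** *For $p\in\mathcal S$ and $i\le J$, $\ \mathbb E[(1+|\zeta_p|)\,d_p(T_i)]\lesssim\tau_i$.*

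Put $\varphi_i=M_{T_i}z_i-\pi_i$. Then $r=M\tilde y-\varphi_J$. Define
$$f=\bar y-r=P\bar y+\varphi_J-Mh\ \in\operatorname{span}(T_+\cup\Delta).$$

**Lemma 5.** *We have $U:=\mathbb E|T_+|+|\Delta|+\iota\lesssim\mathcal E/\tau^2$, and $\mathbb E\|f\|^2\lesssim\mathcal E$.*

Lemma 5 already gives $\mathbb E|T_+|\le\delta\mathcal E$. We prove the other two claims in six steps.

**Step 1: an identity.** Let $\omega=\sum_ig_i/\tau_i$. It is independent of $(\bar y,h)$ and has covariance $\beta I$, where $\beta\le2/\tau^2$.

Condition on $h,z_1,\dots,z_J$. Then $\bar y$ is Gaussian, and the negative gradient of its log-density is
$$H^{-1}\bar y-\sum_i(z_i-h-\bar y)/\tau_i^2=v-\omega.$$
Also $M$ and $\varphi_J$ are now fixed, so $r$ and $f$ are affine in $\bar y$, with linear parts $M$ and $P$. For each deterministic symmetric matrix $V$, Stein's identity gives
$$\mathbb E\,r'V(v-\omega)=\mathbb E\operatorname{tr}(MV),\qquad \mathbb E\,f'(v-\omega)=\mathbb E\operatorname{tr}P.\tag{7}$$

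Put $Z=r-v$, so that $(H-I)r=HZ+f$. Applying (7) with $V=H-I$,
$$\begin{aligned}\mathbb E\big[r'(H-I)r-\operatorname{tr}M(H-I)\big]&=\mathbb E\,(HZ+f)'(Z+\omega)\\&=X+\mathbb E\,\omega'HZ+\mathbb E\,f'r-\mathbb E\operatorname{tr}P.\end{aligned}\tag{8}$$

**Step 2: the error terms in (8).** By Lemma 5, $\mathbb E\operatorname{tr}P\le U\lesssim\mathcal E/\tau^2$.

Next, $\omega'HZ=\omega'SZ+\omega'\Sigma^{-1}Z$. Since $S\preceq H$ and $\operatorname{tr}S\le\mathcal E$,
$$|\mathbb E\,\omega'SZ|\le X/2+\beta\mathcal E/2.$$
Since $Z=\bar y-v-f$ and $\omega$ is independent of $\bar y$, Lemmas 2 and 5 give
$$|\mathbb E\,\omega'\Sigma^{-1}Z|=|\mathbb E\,f'P_{T_+\cup\Delta}\Sigma^{-1}\omega|\le\big(\mathbb E\|f\|^2\cdot\beta\ell^2U\big)^{1/2}\lesssim\mathcal E/\tau^2.$$

Finally, $r=\pi_J-\tau Mg_J$ lies in the range of $M$, so
$$f'r=\varphi_J'(\pi_J-\tau Mg_J)-h'\pi_J+\tau h'Mg_J .$$
We treat the three terms in turn.

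- The last term has mean zero, because $g_J$ is independent of $(h,T_J)$.
- By Lemma 4 and (6), $\mathbb E|h'\pi_J|\le2\ell\tau\sum_{p\in\Delta}\mathbb E[|\zeta_p|d_p(T_J)]\lesssim\tau^2|\Delta|\lesssim\mathcal E/\tau^2$.
- By Lemma 1(a), the first term is at least $-\tau\|z_J\|\operatorname{dist}(Mg_J,\ell\mathcal K_{T_J})$. Since $\mathbb E\|z_J\|^2\le3\Omega^4$, Lemma 2 shows that its mean is at least $-\tau\sqrt{3\Omega^4\iota}\ge-\mathcal E/\tau^2$.

By the choice of $\tau$, the quantity (8) is at least $X/2-\delta\mathcal E/2$.

**Step 3: the scores.** We have $\sum_pc_pq_p\tilde a_p\tilde a_p'=I-\Sigma^{-1}$, and $c_p=1$ on $\mathcal S\setminus\Delta$. Hence
$$\sum_{p\in\mathcal S\setminus\Delta}\psi_p-\sum_pq_p\psi_p=r'(H-I)r-\operatorname{tr}M(H-I)+\operatorname{tr}P(H-I).$$
The last term is at least $\operatorname{tr}(PS)-\operatorname{tr}P$.

For $p\in\Delta$, (3) gives
$$\psi_p\ge c_p\|\tilde a_p\|^2-2c_p\|M\tilde a_p\|^2\ge c_p\|\tilde a_p\|^2-2\sqrt\theta\,d_p(T_J).$$
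By Lemma 4, the subtracted term has mean $\lesssim\tau^3$, while $c_p\|\tilde a_p\|^2\ge\tau^4/2$. Thus $\mathbb E\psi_p\ge\frac12c_p\|\tilde a_p\|^2$.

Combining these bounds,
$$\mathbb E\Big[\sum_{p\in\mathcal S}\psi_p-\sum_pq_p\psi_p\Big]\ge Y-\delta\mathcal E,\qquad Y:=\frac X2+\mathbb E\operatorname{tr}(PS)+\frac12\sum_{p\in\Delta}c_p\|\tilde a_p\|^2.\tag{9}$$

**Step 4: bounding $\mathcal E$.** By (7) with $V=S$,
$$\mathbb E\operatorname{tr}(MS)=\mathbb E\,Z'S(v-\omega)+\operatorname{tr}(SH^{-1})\le\frac X2+\frac{\mathrm{df}+\beta\operatorname{tr}S}2+\mathrm{df}.$$
Add $\mathbb E\operatorname{tr}(PS)$ to both sides and use $\beta\le1$. This gives
$$\mathcal E\le2Y+3\,\mathrm{df}+\Omega^{-10}.\tag{10}$$

**Step 5: second moments.** We have $|\tilde a_p'r|\le2\ell\tau\|\tilde a_p\|+\tau|\tilde a_p'Mg_J|$, with $g_J$ independent of $M$. Together with (3), this yields $\mathbb E\psi_p^2\lesssim\tau^4\theta\,c_p\|\tilde a_p\|^2$. So $\sum_{p\in\mathcal S}\mathbb E\psi_p^2/G\le\delta\mathcal E$.

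By (9), the expectation in (5) is therefore at least $Y-2\delta\mathcal E$. By (10) and $\delta\le1/36$,
$$\mathcal L\le Y/2+\delta\mathcal E=(Y-2\delta\mathcal E)+(3\delta\mathcal E-Y/2)\le(Y-2\delta\mathcal E)+9\delta\,\mathrm{df}+\Omega^{-10}.$$
This proves (5).

**Step 6: small eigenvalues.** Let $P_-$ be the spectral projector of $H$ for $[0,\frac12]$, and let $d_-$ be its rank. By (7) with $V=HP_-$,
$$\mathbb E\,Z'HP_-(v-\omega)=\mathbb E\operatorname{tr}(MHP_-)-d_-\le-d_-/2.$$
By Cauchy–Schwarz, the left side has absolute value at most $\sqrt{X\,(d_-+\beta d_-/2)}\le\sqrt{2Xd_-}$. Hence $d_-\le8X$. ∎

### B. Proof of Theorem 1

**Step 1: decoupling the weights.** The vector $q^{(t)}$ is determined by time $t-2W$, and the window starts at time $t-W+1$. By the Markov property, the mutual information between $q^{(t)}$ and the window variables is at most $-\frac m2\log(1-\rho^{2W})$. By Pinsker's inequality, their joint law is within total variation $\sqrt m\,\rho^W\le\Omega^{1-C_1}$ of the product of the marginals.

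For every $q$ we have $\|\hat{\mathbf w}\|\le\|r\|\le\|\mathbf y\|+2\tau\|g_J\|$. So the squared error and the sums of scores used below have second moments at most $\Omega^{O(1)}$ under both laws. For $C_1$ large, Cauchy–Schwarz shows that their expectations under the two laws differ by at most $\Omega^{-10}$.

Under the product law, Proposition 1 applies conditionally on $q^{(t)}$. Write $\mathcal L_t$ and $\mathrm{df}_t$ for its quantities.

**Step 2: the genie forgets.** Extend the autoregression of each entry that meets the window to a stationary process on all times. Collect these at most $mW$ processes in a vector $\xi_u$.

Given $\mathbf y$, the sequence $\xi_{t-W},\dots,\xi_t$ is a Gauss–Markov chain. The conditional mean of $\xi_{u+1}$ given $\xi_u$ has linear part $\rho\,(I+(1-\rho^2)\nu V_{u+1})^{-1}$. Here $V_{u+1}\succeq0$ is the information matrix of $y_{u+1},\dots,y_t$ about $\xi_{u+1}$. This linear part has norm at most $\rho$.

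So revealing $\xi_{t-W}$ in addition to $\mathbf y$ reduces the error for $A_tx_t$ by at most
$$\|A_t\|^2\rho^{2W}\,\mathbb E\|\xi_{t-W}\|^2\le\Omega^{-10}.$$
Once $\xi_{t-W}$ is known, earlier measurements add nothing. Hence the error of $\mathbb E[A_tx_t\mid\mathbf y]$ is at most $\mathrm{mse}_t^*+\Omega^{-10}$.

Revealing $\zeta_\Delta$ cannot increase this error. Projecting $y_t-\hat w_t$ onto the range of $A_t$ cannot increase the filter's error. By (4), orthogonality and Step 1,
$$\mathbb E\|A_t(\hat x_t-x_t)\|^2\le\mathrm{mse}_t^*+4\,\mathbb E\mathcal L_t+2\Omega^{-10}.\tag{11}$$

**Step 3: comparing $\mathrm{df}_t$ with the genie.** Let $e_u$ be the genie's error at time $u$ when it uses $y_u$ alone. Then $\mathrm{df}_t\le\sum_{u=t-W+1}^te_u$.

Even given $x_{u-1}$, the covariance of $x_u$ on $N_u$ is at least $(1-\rho^2)\nu I$. Concavity of $a\mapsto a/(1+a)$ therefore gives $\mathrm{mse}_u^*\ge(1-\rho^2)e_u$. Consequently
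$$9\delta\sum_t\mathrm{df}_t\le\frac{9\delta W}{1-\rho}\sum_t\mathrm{mse}_t^*=\frac\epsilon4\sum_t\mathrm{mse}_t^*.\tag{12}$$

**Step 4: the potential.** Let $\bar N_t$ be the set of indices that are in the support throughout the window. Define
$$\Phi_t(q)=\sum_jq_j+\sum_{j\in\bar N_t}\big(\log(1/q_j)-1\big)\ \ge0.$$
Let $\mathcal P_t$ be the bracket in (5), with its first sum restricted to the full columns in $\mathcal S$.

By (3), $\psi_p\ge-\theta\ge-G$, so $\eta\Psi_j\ge-\frac12$. Therefore
$$\log(1+\eta\Psi_j)\ge\eta\Psi_j-\eta^2\Psi_j^2\ge\eta\sum_p\big(\psi_p-\psi_p^2/G\big),$$
where the sum is over the full columns of index $j$. Clipping at $1$ does not increase $\Phi_t$. Clipping at $q_{\min}$ increases it by at most $mq_{\min}$. Thus
$$\Phi_t(q^{(t)})-\Phi_t(q^{(t+2W)})\ge\eta\mathcal P_t-mq_{\min}.$$

The sets $\bar N_t$ undergo at most $K$ single-index changes in total. So the symmetric differences of $\bar N_t$ and $\bar N_{t-2W}$ have total size at most $2WK$. Each differing index changes the potential by at most $1+\log(1/q_{\min})=O(L)$. Each of the $2W$ interleaved weight sequences starts with potential $mq_{\min}$ relative to the empty set. Telescoping along these sequences gives, on every sample path,
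$$\sum_t\mathcal P_t\le O(W^2GL)\,K+2m\Omega^{-3}t_{\max}.$$

Each support change creates at most $W$ non-full columns of $\mathcal S$ in each of at most $W$ windows. Each such column contributes $\psi_p-\psi_p^2/G\le G/4$ to (5).

Now sum (5) over $t$, and use Step 1 and (12). Since $W^2GL\le\exp(O(L^{2/3}\log L))\,\epsilon^{-5}(1-\rho)^{-12}$, we obtain
$$4\sum_t\mathbb E\mathcal L_t\le\epsilon\sum_t\mathrm{mse}_t^*+\frac{\Gamma K}{\epsilon^5(1-\rho)^{12}}+\frac{t_{\max}}{2\Omega}.\tag{13}$$
Combining (11) and (13) proves the theorem. ∎

### C. Proof of Theorem 2

Let $\kappa=C_4m/(\alpha\epsilon(1-\rho))$, and choose the added noise so that $\nu=\kappa^{C_3}$. Here $C_3$, and then $C_4$, are large absolute constants. Rescale the noise to unit variance, and run Algorithm 2 with $\epsilon^2/32$ in place of $\epsilon$.

We work under the product law of Appendix B. This changes each probability by at most $\epsilon/4$.

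Call frame $t$ *good* if $d_-+|T_+|\le\epsilon s$. By Proposition 1 and Markov's inequality, it fails to be good with probability at most $32\,\mathbb E\mathcal L_t/(\epsilon s)$. Use (13) and $\mathrm{mse}_t^*\le s$. After enlarging $C$, the average of these probabilities is at most $\epsilon/2$ plus the second term in the theorem.

**The estimated support is small.** On a good frame, at most $d_-$ indices outside $N_t$ have $\lambda_j>\alpha^{-2}$. To see this, suppose that a set $I_0$ of $d_-+1$ such indices exists.

Consider the vectors $u$ in the span of the columns of $A_t$ indexed by $N_t\cup I_0$ that are orthogonal to the columns indexed by $N_t$. They form a space of dimension $d_-+1$, and satisfy $\|(A_t)_{I_0}'u\|\ge\alpha\|u\|$. Place $u$ in the last block and pad it with zeros. Then $u'\Sigma u\ge2\|u\|^2$.

On the other hand, $u$ is orthogonal to every $a_p$ with $p\in\mathcal S$, so $(\Sigma^{1/2}u)'H(\Sigma^{1/2}u)=\|u\|^2$. Hence $H$ has $d_-+1$ eigenvalues in $[0,\frac12]$, a contradiction.

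It follows that $|N_t\cup\hat N_t|\le(1+\epsilon)s$ on a good frame.

**It contains the true support.** Suppose that the frame is good and $j\in N_t\setminus\hat N_t$. There is a unit vector $u$ with $|u'(A_t)_j|\ge\alpha$ that is orthogonal to all other columns indexed by $N_t\cup\hat N_t$. Pad it as before.

The vector $\mathbf y-\Sigma^{1/2}r$ lies in the span of $\{a_p:p\in T_+\}$, so it is orthogonal to $u$. Also $u'\Sigma u\le1+m/\alpha^2$. Therefore
$$\alpha|(x_t)_j|\le\|w_t\|+\sqrt{1+m/\alpha^2}\,\|r\|.\tag{14}$$

By Lemma 5 and (3), $\mathbb E\|r\|^2\lesssim nW+\mathcal E\lesssim\theta\bar m$. Once $C_4$ is large, this gives $\mathbb E\|r\|^2\le\kappa^{O(1)}$ with an exponent that does not depend on $C_3$. By Markov's inequality, outside an event of probability $\epsilon/8$, (14) forces $|(x_t)_j|\le\kappa^{C'}$ for an absolute $C'$.

Each nonzero entry is $\mathcal N(0,\nu)$. So some entry is this small with probability at most $s\kappa^{C'}/\sqrt\nu\le\epsilon/8$.

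Outside these events, $N_t\subseteq\hat N_t$ and the columns indexed by $\hat N_t$ are independent. Least squares then returns $x_t$. ∎

### D. Proof of Lemmas 1–5

**1) Proof of Lemma 1.** After eliminating $\mu$, the optimality conditions of (2) say that $\pi\in\gamma\mathcal K_T$ and that $z-\pi$ lies in the normal cone at $\pi$. That cone is contained in $\operatorname{span}(E)$. This proves (a).

Consider the set of $z$ that have a given tight set and given signs of the tight constraints. On it, $P_E\pi$ is constant and $M_E\pi=M_Ez$. There are finitely many such sets, and $\pi$ is Lipschitz. So $\pi$ has derivative $M_E$ almost everywhere, and also along each line at almost every point of that line. This proves (b).

In particular, $x\mapsto\tilde a_p'\pi(z+x\tilde a_p)$ has derivative $d_p(E)^2$. Its values lie in $[-\gamma d_p(T),\gamma d_p(T)]$. This proves (c).

For (d), let $u$ be the point of $\gamma\mathcal K_T$ nearest to $M_T\xi$. Put $e=\varphi-M_Th=M_T\xi-\pi$. By (a),
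$$\begin{aligned}\|e\|^2&=\varphi'(u-\pi)-h'(u-\pi)+e'(M_T\xi-u)\\&\le2\gamma\sum_{p\in\Delta}|\zeta_p|d_p(T)+\tfrac12\|e\|^2+\tfrac12\|M_T\xi-u\|^2.\qquad∎\end{aligned}$$

**2) Proof of Lemma 2.** Let $\chi=\max_V(\|P_Vg\|^2-\ell^2|V|/2)\ge0$, where the maximum is over all sets of columns. Use $\mathbb E\exp(\|P_Vg\|^2/4)\le2^{|V|/2}$ and $a_+\le4e^{a/4}$. Then
$$\mathbb E\chi\le4\sum_{k\ge1}\big(\sqrt2\,\bar m\,e^{-\ell^2/8}\big)^k\le\iota/2.$$

Start from $V=T$. As long as some $p$ has $|\tilde a_p'M_Vg|>\ell d_p(V)$, add it to $V$. Each addition increases $\|P_Vg\|^2$ by more than $\ell^2$. At the end,
$$\|P_Vg\|^2\le\ell^2|V|/2+\chi\le\ell^2|T|/2+\|P_Vg\|^2/2+\chi,$$
so $\|P_Vg\|^2\le\ell^2|T|+2\chi$. Moreover $M_Vg\in\ell\mathcal K_V\subseteq\ell\mathcal K_T$. Both $\|P_Tg\|$ and $\|M_Tg-M_Vg\|$ are at most $\|P_Vg\|$. This proves the first claim.

If $T$ is independent of $g$, then $\mathbb P(M_Tg\notin\ell\mathcal K_T)\le2\bar me^{-\ell^2/2}$. Cauchy–Schwarz and $\mathbb E\|g\|^4\le3\Omega^2$ give the second claim. ∎

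**3) Proof of Lemma 3.** Put $m_l=\bar mF^{-l}$. We show by induction on $l$ that at most $m_l$ columns ever reach level $l$. This is clear for $l=0$.

Consider a round without overflow. If $B=0$, then $D_i=0$ and no level is raised. Otherwise, let $V=\sum u_pu_p'$, summed over the live columns of level $l$ after step (a). The stopping rule gives
$$\|V\|_F^2\le\frac{m_l^2}{4BF^2J^2}.$$
A raised column has $u_p'(P_{E_i}-P_{T_i})u_p\ge\frac12$. So the number raised from level $l$ is at most
$$2\operatorname{tr}\big((P_{E_i}-P_{T_i})V\big)\le2\sqrt B\,\|V\|_F\le m_{l+1}/J.$$
Summing over the $J$ rounds completes the induction. Since $m_Q<1$, no column reaches level $Q$.

After $k$ overflows we have $B\ge F^k$, while always $D_i\le\bar m<F^Q$. So there are at most $Q$ overflows. This proves the claim about charges.

Adding $p$ in step (a) multiplies $d_{p'}(T)^2$ by $1-\langle u_p,u_{p'}\rangle^2$. Consider $\sum(d_{p'}(T)/d^0_{p'})^2$, summed over the columns of level $l$ with $d_{p'}^0>0$. It starts the round at no more than $m_l$ and never increases. Each addition of a column of level $l$ decreases it by at least $m_l/(4BF^2J^2\Lambda^2)$.

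Hence a round adds at most $4QBF^2J^2\Lambda^2$ extras. Since $B\le F\max_iD_i$, we get $|T_+|\lesssim\sum_iD_i$. ∎

**4) Proof of Lemma 4.** Condition on $\mathbf w$ and on all coefficients except $\zeta_p$. Round $i$ uses the data only through $M_{T_i}z_i$. Let $\mathcal F_i$ be generated by these vectors for the first $i$ rounds. Put
$$b_i=\frac{d_p(T_i)}{\tau_i},\qquad \varrho_i=\Big(1+\sum_{k\le i}b_k^2\Big)^{1/2},\qquad\varrho_0=1.$$
Then $T_i$ and $b_i$ are $\mathcal F_{i-1}$-measurable. Multiplying the Gaussian likelihoods shows that, given $\mathcal F_{i-1}$, the coefficient $\zeta_p$ is Gaussian with variance $\varrho_{i-1}^{-2}$.

With $b_0=\|\tilde a_p\|/\tau_0\le1$, we always have $b_i\le\Lambda b_{i-1}\le\Lambda\varrho_{i-1}$. We claim that
$$b_i\,\mathbb P(p\text{ is not charged in round }i\mid\mathcal F_{i-1})\le4\ell\varrho_{i-1}.\tag{15}$$

If $p$ is not live after step (a), then $b_i\le b_{i-1}\le\varrho_{i-1}$, and (15) holds. If $p$ is live and not charged, then $d_p(E_i)^2>d_p(T_i)^2/2$. Fix $g_i$. By Lemma 1(c), the values of $\zeta_p$ for which this happens have Lebesgue measure at most $8\ell\tau_i/d_p(T_i)=8\ell/b_i$. The conditional density of $\zeta_p$ is at most $\varrho_{i-1}/\sqrt{2\pi}$. So (15) holds in this case too.

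Let $n_i$ count the charges of $p$ in the first $i$ rounds. Since $\varrho_i\le\varrho_{i-1}+b_i$, (15) gives
$$\begin{aligned}\mathbb E[\varrho_i\Lambda^{-n_i}\mid\mathcal F_{i-1}]&\le\Lambda^{-n_{i-1}}\big(\varrho_{i-1}+b_i/\Lambda+4\ell\varrho_{i-1}\big)\\&\le(2+4\ell)\,\varrho_{i-1}\Lambda^{-n_{i-1}}.\end{aligned}$$
By Lemma 3, $n_i\le2Q$. Therefore
$$\mathbb Eb_i\le\mathbb E\varrho_i\le\Lambda^{2Q}(2+4\ell)^J\lesssim1.$$
Finally,
$$\mathbb E[|\zeta_p|d_p(T_i)]\le\ell\,\mathbb Ed_p(T_i)+\sqrt\Omega\;\mathbb E(|\zeta_p|-\ell)_+\lesssim\tau_i.\qquad∎$$

**5) Proof of Lemma 5.** Apply Lemma 1(d) in round $i$, with
$$\xi=\sum_{p\in\mathcal S\setminus\Delta}\zeta_p\tilde a_p+\Sigma^{-1/2}\mathbf w+\tau_ig_i .$$
The first summand has mean energy $\operatorname{tr}S\le\mathcal E$. For the other two, use Lemma 2 and the inclusion $\ell\mathcal K_{T_i}+\ell\tau_i\mathcal K_{T_i}\subseteq2\ell\tau_i\mathcal K_{T_i}$. Note that $g_i$ is independent of $T_i$. Together with Lemma 4 and (6), this gives
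$$\frac{\mathbb E\|\varphi_i-M_{T_i}h\|^2}{\tau_i^2}\lesssim|\Delta|+\iota+\frac{\mathcal E+U}{\tau^2}\lesssim\frac{\mathcal E+U}{\tau^2}.\tag{16}$$

Stein's identity in $g_i$ and Lemma 1(b) give
$$\tau_i\,\mathbb ED_i=\mathbb E\,g_i'\varphi_i=\mathbb E\,g_i'(\varphi_i-M_{T_i}h).$$
The vector $\varphi_i-M_{T_i}h$ lies in $\operatorname{span}(T_+\cup\Delta)$. By Cauchy–Schwarz, Lemma 2 and (16),
$$\mathbb ED_i\lesssim\sqrt{U(\mathcal E+U)}\,/\tau.$$

Lemma 3 and (6) now give $U\lesssim\mathcal E/\tau^4+\sqrt{U(\mathcal E+U)}/\tau$, and hence $U\lesssim(\mathcal E+U)/\tau^2$. Since $\tau^2$ is at least twice the implied factor, $U\lesssim\mathcal E/\tau^2$.

Finally, by Lemma 2 and (16) with $i=J$,
$$\mathbb E\|f\|^2=\mathbb E\|P\bar y\|^2+\mathbb E\|\varphi_J-Mh\|^2\lesssim\mathcal E+U\lesssim\mathcal E.\qquad∎$$
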